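# Pruning Is an Optimal Way to Lower the Rank of a Decision Tree

Claude

*Autonomous unpublished manuscript*

A decision tree of rank $k$ can be brought down to rank $r$ by pruning it, or by building a new tree that imitates it. This paper asks how much is gained by building a new tree. We first determine exactly the worst-case pruning error over arbitrary distributions, and attain it with an algorithm that does not look at the distribution. We then show, for $n$ variables and $k\le n^{1/100}$, that allowing all trees of rank $r$ improves the guaranteed advantage over random guessing by only a factor $1+o(1)$. Finally, we show that pruning is optimal up to a constant factor among all representations of the same length in bits, whether or not they are trees.

## I. Introduction

A decision tree that is too complicated can be simplified in two ways. It can be pruned, so that some subtrees are replaced by leaves [Breiman et al., 1984; Quinlan, 1987]. It can also be discarded in favour of a simpler classifier that imitates it. The second way has far more freedom, since the new classifier may test other variables, test them in another order, or not be a tree at all.

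Kim [1993] measured simplicity by the rank of Ehrenfeucht and Haussler [1989]. He gave two procedures, Prune and W-Prune, that cut a tree from rank $k$ to rank $r$, and analysed their worst-case error under the uniform distribution. That analysis compares one pruning with another, and leaves more general distributions open.

We ask how much is lost by insisting on pruning at all. On a particular tree almost everything can be lost. Section III gives a tree whose prunings are barely better than guessing, although a tree with a single test imitates it perfectly. Nevertheless, we show that the worst-case guarantee of pruning can hardly be improved.

We measure accuracy by the *advantage*, which is one minus twice the probability of disagreeing with the original tree. Put

$$B(n,j)=\sum_{i=0}^{j}\binom ni,\qquad p(n,k,r)=\frac{B(n-1,r-1)}{B(n-1,k-1)}.$$

Our results concern the advantage that can be guaranteed for every tree of rank $k$ on $n$ variables and every distribution.

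1. Pruning to rank $r$ guarantees exactly $p(n,k,r)$.
2. Arbitrary trees of rank $r$ guarantee at most $(1+n^{-1/2})\,p(n,k,r)$.
3. Any space of $2^b$ hypotheses guarantees at most $O\big(b/(B(n,k)\log n)\big)$. Pruning attains this order for $b$ from about $n\log n$ up to the length of the whole tree.

The first result holds for all parameters. The other two hold for large $n$ and $k\le n^{1/100}$.

The closest earlier bound that we know comes from shattering. Alon et al. [2023] show that if a space of VC dimension $d$ has advantage $\gamma$ on every labelling and weighting of a set, then the set has $O(d\gamma^{-2}\log(d/\gamma))$ points. They also show that this is nearly tight. Trees of rank $k$ shatter $B(n,k)$ points, so for fixed $k$ their theorem limits trees of rank $r$ to an advantage of about $n^{-(k-r)/2}$. We obtain the true order $n^{-(k-r)}$, with its leading constant. For every space of VC dimension $d$, we improve $\sqrt{d/B(n,k)}$ to $d/B(n,k)$, up to logarithmic factors.

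A bound linear in the number of bits is known for the communication problem of set disjointness [Braverman and Moitra, 2013; see also Watson, 2016]. It concerns advantages of at least $1/n$, whereas we need much smaller ones. Other work on rank treats exact computation [Dahiya and Mahajan, 2022], bounded-error computation [Cornelissen et al., 2022], and truncation to a given depth under the uniform distribution [Feldman et al., 2013]. The techniques we borrow are credited where they are used.

Section II fixes notation. Section III gives the pruning algorithm and its exact error. Section IV constructs a decision list from which our hard trees are assembled. Section V compares pruning with all trees of rank $r$, and Section VI compares it with arbitrary hypothesis spaces. Section VII draws consequences for voting and learning, and Section VIII concludes.

## II. Binary decision trees

### 1. Definitions

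Instances belong to $X_n=\{0,1\}^n$ and labels are $\pm1$. We write $\log$ for the logarithm to base 2. We set $B(n,j)=0$ for $j<0$, so that $B(n,j)=B(n-1,j)+B(n-1,j-1)$ for all $n\ge1$.

**Definition II.0** *(Trees and rank)*: Each internal node of a decision tree tests a variable and has a 0-subtree and a 1-subtree. Each leaf has a label. No variable is tested twice on a path. We write $Q(x)$ for the label that the tree $Q$ gives to $x$.

A leaf has rank 0. If the subtrees of $Q$ have ranks $r_0$ and $r_1$, then the rank $r(Q)$ is $\max(r_0,r_1)$ when $r_0\ne r_1$, and $r_0+1$ otherwise. Let $T_n^r$ be the set of trees on $n$ variables of rank at most $r$. A *twig* is an internal node whose children are both leaves.

Thus a tree other than a leaf has rank at most $r$ exactly when one subtree has rank at most $r$ and the other has rank at most $r-1$.

**Definition II.1** *(Pruning and advantage)*: A *pruning* of $Q$ is obtained by replacing some subtrees by leaves, which may be labelled freely. For a distribution $D$ on $X_n$, let

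$$\operatorname{adv}_D(h,Q)=\mathbb E_{x\sim D}[h(x)Q(x)]=1-2\operatorname{Prob}\{h(x)\ne Q(x)\}.$$

For a nonempty space $H$ of hypotheses $h:X_n\to\{\pm1\}$, the *guaranteed advantage* is

$$\gamma_k(H)=\min_{Q\in T_n^k}\ \min_D\ \max_{h\in H}\ \operatorname{adv}_D(h,Q).$$

### 2. Counting leaves, twigs and trees

The bound on leaves below is due to Ehrenfeucht and Haussler [1989].

**Lemma II.2:** A tree of height at most $n$, $n\ge1$, and rank at most $r$ has at most $B(n,r)$ leaves and at most $B(n-1,r-1)$ twigs. There are at most $(n+3)^{2q}$ trees on $n$ variables with at most $q$ leaves.

**Proof:** The first two bounds hold for a leaf and for a single twig. Any other tree has $n\ge2$, and we add the inductive bounds for its subtrees, whose ranks are at most $r$ and $r-1$. For the last bound, list the nodes in preorder and pad the list to length $2q$. This uses $n$ variable names, two labels and a blank. ■

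### 3. Address trees

**Definition II.3:** A *list* is a tree that tests some variables in a fixed order and stops at the first one equal to 1, returning a label attached to that variable. If all are 0, it returns $+1$.

Divide the variables into $n'\ge1$ *data variables* and $n-n'$ *address variables*. An *address* is an assignment to the address variables with at most $k-1$ ones. An *address tree* tests the address variables in order, and stops with label $+1$ if it sees a $k$-th one. Otherwise it has read an address $a$, and it continues with a list $L_a$ on the data variables.

**Lemma II.4:** An address tree has rank at most $k$. The number $N=B(n-n',k-1)$ of addresses satisfies

$$\Big(1-\frac{(k-1)n'}{n}\Big)B(n,k-1)\le N\le n^{k-1}.$$

**Proof:** No path enters a 1-subtree more than $k$ times. By induction, every tree with this property has rank at most $k$.

A uniformly random set of at most $k-1$ of the $n$ variables contains a given variable with probability at most $(k-1)/n$. A union bound over the data variables gives the lower bound on $N$. The upper bound follows from $B(n-1,k-1)\le n^{k-1}$. ■

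## III. Pruning under an arbitrary distribution

### 1. A pruning algorithm

To reach rank $r$, we may allow rank $r$ in one subtree and rank $r-1$ in the other. In the main case of Kim's procedures, W-Prune gives the larger allowance to the subtree of larger rank, and Prune does the opposite. Our algorithm chooses at random between these two moves.

**Lemma III.0:** Let $n\ge2$, $1\le r<k$, $u_j=B(n-2,j-1)$ and $p=p(n,k,r)$. There is $\lambda\in[0,1]$ such that

$$\lambda u_r+(1-\lambda)u_{r-1}=p\,u_k,\qquad \lambda u_{r-1}+(1-\lambda)u_r=p\,u_{k-1}.$$

**Proof:** We have $p=(u_r+u_{r-1})/(u_k+u_{k-1})$, so the first equation implies the second. It suffices to show that $u_{r-1}\le pu_k\le u_r$. Since $u_j$ is non-decreasing, $pu_k\ge(u_r+u_{r-1})/2\ge u_{r-1}$.

The other inequality is equivalent to $u_{r-1}/u_r\le u_{k-1}/u_k$. We therefore show that $B(m,j-1)/B(m,j)=1-\binom mj/B(m,j)$ is non-decreasing in $j\ge0$. For $j\le m$,

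$$\frac{B(m,j)}{\binom mj}=\sum_{i=0}^{j}\ \prod_{a=0}^{i-1}\frac{j-a}{m-j+a+1},$$

which increases with $j$. For $j>m$ we have $B(m,j-1)/B(m,j)=1$. ■

**Procedure R-Prune$(n,k,r,Q)$**

Input: Integers $n,k\ge1$ and $0\le r\le k$, and a tree $Q$ of height at most $n$ and rank at most $k$.

Output: A random pruning of $Q$ of rank at most $r$.

1. If $r(Q)\le r$, return $Q$.
2. If $r=0$, return a leaf labelled by a fair coin.
3. Name the subtrees $Q'$ and $Q''$ so that $r(Q'')\le k-1$. Take $\lambda$ from Lemma III.0. With probability $\lambda$ set $(r',r'')=(r,r-1)$, and otherwise set $(r',r'')=(r-1,r)$.
4. Replace $Q'$ by R-Prune$(n-1,k,r',Q')$ and $Q''$ by R-Prune$(n-1,k-1,r'',Q'')$. Return the resulting tree.

**Lemma III.1:** The output $P$ has rank at most $r$, and each leaf of $Q$ survives with probability at least $p(n,k,r)$. Consequently $\mathbb E[P(x)Q(x)]\ge p(n,k,r)$ for every instance $x$.

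**Proof:** We use induction on $n$. The first two claims are clear if the procedure stops at Step 1, since $p\le1$. They are also clear if it stops at Step 2, since then $p=0$.

At Step 3 we have $1\le r<r(Q)\le k$, so $n\ge2$ and Lemma III.0 applies. The new subtrees have ranks at most $r$ and $r-1$ in some order, so $r(P)\le r$. By induction, a leaf of $Q'$ and a leaf of $Q''$ survive with probabilities at least

$$\frac{\lambda u_r+(1-\lambda)u_{r-1}}{u_k}\quad\text{and}\quad\frac{\lambda u_{r-1}+(1-\lambda)u_r}{u_{k-1}}$$

respectively. Both equal $p$.

If the leaf reached by $x$ survives, then $P(x)=Q(x)$. Otherwise $P(x)$ is a fair coin. This gives the last claim. ■

### 2. The exact pruning error

Let $e(Q)$ be the error of $Q$ with respect to a target concept and a distribution. Following Kim [1993], the *pruning error* of a pruning $P$ is $e(P)-e(Q)$. Let $\eta_{n,k,r}$ be the supremum, over targets, distributions and $Q\in T_n^k$, of the smallest pruning error among prunings of rank at most $r$.

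**Theorem III.2:** For $1\le r\le k\le n$,

$$\eta_{n,k,r}=\frac{1-p(n,k,r)}2.$$

**Proof:** The pruning error is at most $\operatorname{Prob}\{P(x)\ne Q(x)\}$. For R-Prune, the expectation of this probability is at most $(1-p)/2$ by Lemma III.1.

For the converse, take the address tree $Q$ with a single data variable $v$, in which every list returns $+1$ if $v=0$ and $-1$ if $v=1$. Let $Q$ be the target. Let $D$ choose a uniform address and an independent uniform value of $v$.

Conditioned on an address, a pruning $P$ has advantage 1 if the test of $v$ at that address survives, and 0 otherwise. Each surviving test is a twig of $P$. By Lemma II.2, at most $B(n-1,r-1)$ of the $B(n-1,k-1)$ tests survive. Hence $e(P)\ge(1-p)/2$, while $e(Q)=0$. ■

This example says nothing against building a new tree, since the tree that tests only $v$ has no error. To defeat all trees of rank $r$, we need lists that cannot be predicted for two addresses at once, even slightly.

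## IV. A decision list that is hard to predict

Fix an integer $t\ge30$. For signed measures on a Boolean cube, write $\alpha\equiv\beta$ if they have the same marginals on every set of at most $t$ coordinates.

We use a block form of the ODD-MAX-BIT function of Beigel [1994]. Its hardness for low degree is known, and explicit dual measures for such functions were given by Thaler [2016]. We give a full construction because we also need every coordinate to be 1 only rarely. The first step uses symmetrization [Minsky and Papert, 1969] and adapts the dual polynomial of Špalek [2008], with fourth powers in place of squares.

**Lemma IV.0:** Let $M\ge(t+1)^4$, and let $\delta_0$ be the point mass at $0\in\{0,1\}^M$. There are distributions $\nu,\nu'$ on the nonzero vectors such that

$$\delta_0\equiv\tfrac32\nu'-\tfrac12\nu,$$

and under either distribution each coordinate is 1 with probability at most $100/M$.

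**Proof:** Let $U_w$ be uniform on the vectors with $w$ ones. The probability under $U_w$ of a given pattern on at most $t$ coordinates is a polynomial in $w$ of degree at most $t$. Put $q=t+1$. Lagrange interpolation at $1^4,\dots,q^4$ gives

$$\delta_0=U_0\equiv\sum_{j=1}^q c_jU_{j^4},\qquad c_j=\prod_{i\le q,\ i\ne j}\frac{i^4}{i^4-j^4}.$$

Here $\sum_jc_j=1$, and $c_j$ has sign $(-1)^{j-1}$. We have

$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(q!)^2}{(q-j)!\,(q+j)!}\le2,\qquad \prod_{i\ne j}\frac{i^2}{i^2+j^2}\le\frac{2^{2-j}}{1+j^2}.$$

The second bound is trivial for $j=1$. For $j\ge2$, the factor with $i=1$ is $1/(1+j^2)$, and the factors with $1<i<j$ are at most $1/2$. Thus $|c_j|\le2^{3-j}/(1+j^2)$, and

$$\kappa:=\sum_{j\text{ even}}|c_j|\le\frac25+\frac1{17}\cdot\frac23<\frac12,\qquad \sum_j|c_j|j^4\le8\sum_{j\ge1}j^22^{-j}=48.$$

Define

$$\nu=2\Big(\sum_{j\text{ even}}|c_j|U_{j^4}+(\tfrac12-\kappa)U_1\Big),\qquad \nu'=\frac23\Big(\sum_{j\text{ odd}}c_jU_{j^4}+(\tfrac12-\kappa)U_1\Big).$$

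Both have total mass 1, and they satisfy the required relation. Both are symmetric in the coordinates and have at most 97 ones in expectation. ■

**Lemma IV.1:** There are an integer $\ell$ with $t<\ell\le4t(t+1)^4$, a list $g$ that tests $\ell$ variables, and a distribution $\mu$ on the nonzero vectors of $\{0,1\}^\ell$ with the following properties. Let $\varphi$ take values in $[-1,1]$ and depend only on a set $J$ of coordinates. Then

a) $|\mathbb E_\mu[g\varphi]|\le2^{-t}$ if $|J|\le t$;

b) $|\mathbb E_\mu[g\varphi]|\le2^{-t}+1600|J|/\ell$ for every $J$.

**Proof:** Take disjoint blocks $Z_0,\dots,Z_t$ of variables with $|Z_j|=(t+1)^4\lceil t2^{-j}\rceil$. Their total size $\ell$ is at most $4t(t+1)^4$, and so $|Z_j|\ge2^{-j}\ell/4$. The list $g$ tests the blocks in the order $Z_t,\dots,Z_0$, and attaches the label $(-1)^j$ to each variable of $Z_j$.

Let $\pi_j$ be the distribution in which $Z_0,\dots,Z_j$ are drawn independently from the distributions $\nu$ of Lemma IV.0, and the other blocks are zero. Let $\pi_j'$ be the same, except that $Z_j$ is drawn from $\nu'$. On the support of either one, $g=(-1)^j$. Define

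$$\mu=\frac1\omega\Big(\pi_0+3\sum_{j=1}^t2^{-j}\pi'_j\Big),\qquad \omega=4-3\cdot2^{-t}\ge3.$$

a) Lemma IV.0, applied in block $Z_j$, gives $\pi_{j-1}-\frac32\pi_j'\equiv-\frac12\pi_j$. Using this for $j=1,\dots,t$ in turn, we obtain

$$\omega\,g\mu=\pi_0+3\sum_{j=1}^t(-\tfrac12)^j\pi'_j\equiv(-\tfrac12)^t\pi_t.$$

The right side has total absolute mass $2^{-t}$, which proves (a).

b) The components of $\mu$ in which $Z_j$ is nonzero have total weight at most $2^{1-j}$. So a variable of $Z_j$ is 1 with probability at most $2^{1-j}\cdot100/|Z_j|\le800/\ell$. Hence $\varphi$ differs from the constant $\varphi(0)$ with probability at most $800|J|/\ell$, and then by at most 2. Apply (a) to this constant. ■

We now hide the list among irrelevant variables, as in the pattern matrix method [Sherstov, 2011]. Hidden forms of ODD-MAX-BIT were used to obtain small correlations by Buhrman et al. [2007] and Feldman [2008].

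**Definition IV.2** *(Selectors)*: Given $\ell$ disjoint groups of variables, a *selector* $s=(s_1,\dots,s_\ell)$ chooses one variable from each group. For an assignment $y$ to the variables of all the groups, let $y_s\in\{0,1\}^\ell$ be the selected values. Under the distribution $\mu_s$, the vector $y_s$ is drawn from $\mu$, and the other variables of the groups are independent fair bits.

Throughout Sections V and VI we assume that $1\le k\le n^{1/100}$ and that $n$ exceeds a sufficiently large absolute constant. We take $t=6k\lceil\log n\rceil$. Then

$$2^{-t/3}\le n^{-2k},\qquad \ell\le2^t,\qquad \ell=O\big((k\log n)^5\big),\qquad \ell\le n^{0.06}. \tag{1}$$

## V. Comparing pruning with all trees of the desired rank

### 1. The hard tree

Use $n'=2\ell^2$ data variables, in $\ell$ groups of size $2\ell$. We give the $N$ addresses nearly disjoint selectors, as in the designs of Nisan and Wigderson [1994].

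**Lemma V.0:** There are selectors $s(a)$, one for each address $a$, any two of which share fewer than $t/3$ variables.

**Proof:** A random selector shares at least $t/3$ variables with a given one with probability at most $\binom{\ell}{t/3}(2\ell)^{-t/3}\le2^{-t/3}<1/N$. The selectors can therefore be chosen one after another. ■

Let $Q^*$ be the address tree with lists $L_a(y)=g(y_{s(a)})$. Let $D^*$ choose a uniform address $a$ and then draw $y$ from $\mu_{s(a)}$.

### 2. The advantage of an arbitrary tree

The next lemma says that each twig of an imitating tree is worth only about one address, in whatever order the tree tests its variables.

**Lemma V.1:** If a tree $T$ has $q\ge1$ twigs, then

$$\operatorname{adv}_{D^*}(T,Q^*)\le(1+2n^{-2})\,q/N.$$

**Proof:** Assign each leaf of $T$ to one twig in the subtree rooted at its parent. For a twig $c$ and an address $a$, put

$$W(c,a)=\mathbb E_{y\sim\mu_{s(a)}}\Big[g(y_{s(a)})\,T(a,y)\,\mathbf 1\{(a,y)\text{ reaches a leaf assigned to }c\}\Big].$$

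The advantage equals $N^{-1}\sum_c\sum_aW(c,a)$. We fix $c$ and bound the inner sum.

The parent of every leaf assigned to $c$ lies on the path from the root to $c$, including $c$ itself. Let $Y$ consist of the first $t$ data variables tested on this path, or all of them if there are fewer. Call a leaf assigned to $c$ *early* if the path to it tests no data variable outside $Y$, and *late* otherwise.

Fix $a$. Consider the function of $y$ that equals $T(a,y)$ when an early leaf is reached, and 0 otherwise. It depends only on $Y$. Averaging over the variables outside $s(a)$ leaves a $[-1,1]$-valued function of at most $t$ selected variables. By Lemma IV.1(a), the early leaves contribute at most $2^{-t}$ to $W(c,a)$.

If there are late leaves, then $|Y|=t$. An instance that reaches one must follow the path to $c$ through all $t$ tests of $Y$. The variables of $Y\setminus s(a)$ are independent fair bits, so the late leaves contribute at most $2^{-|Y\setminus s(a)|}$.

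At most one address satisfies $|Y\setminus s(a)|\le t/3$, because the selectors of two such addresses would share at least $t/3$ variables. For that address we use $W(c,a)\le1$. By (1) and Lemma II.4,

$$\sum_aW(c,a)\le1+N(2^{-t}+2^{-t/3})\le1+2n^{-2}.$$

Summing over the twigs completes the proof. ■

**Theorem V.2:** For all sufficiently large $n$ and $1\le r<k\le n^{1/100}$,

$$p(n,k,r)\le\gamma_k(T_n^r)\le(1+n^{-1/2})\,p(n,k,r).$$

The single pair $Q^*,D^*$ gives the upper bound for all $r$ at once.

**Proof:** The lower bound follows by averaging Lemma III.1 over $D$.

For the upper bound, let $T\in T_n^r$. We may replace a single leaf by an equivalent twig, so Lemma V.1 applies. By Lemma II.2, $T$ has at most $B(n-1,r-1)$ twigs. By Lemma II.4 and (1),

$$N\ge(1-2k\ell^2/n)B(n-1,k-1)\ge(1-2n^{-0.87})B(n-1,k-1).$$

Therefore

$$\operatorname{adv}_{D^*}(T,Q^*)\le\frac{1+2n^{-2}}{1-2n^{-0.87}}\,p(n,k,r)\le(1+n^{-1/2})\,p(n,k,r).\qquad■$$

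## VI. Comparing pruning with other hypothesis spaces

The last proof used the paths of the imitating tree. For an arbitrary hypothesis we instead choose the selectors at random. The usual concentration bounds would give only a square root, so we first need a sharper estimate for one selector.

### 1. One random selector

For a set $U$ of variables, let $\chi_U(y)=(-1)^{\sum_{v\in U}y_v}$. A function $h$ with values in $[-1,1]$ has an expansion $h=\sum_U\hat h(U)\chi_U$ with $\sum_U\hat h(U)^2\le1$. If a random set $U$ takes each value with probability at most $\alpha$, the Cauchy–Schwarz inequality gives

$$\mathbb E|\hat h(U)|\le\sqrt\alpha. \tag{2}$$

For $I\subseteq\{1,\dots,\ell\}$, let $s_I=\{s_i:i\in I\}$. In part (b) below we fix coordinates until the remaining ones are well spread, a device taken from Göös et al. [2016].

**Lemma VI.0:** Let each of the $\ell$ groups have $m'$ variables, where $m'\ge m\ge\ell^8$. Let $h$ be a function of these variables with values in $[-1,1]$. For a uniformly random selector $s$, put

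$$A(s)=\mathbb E_{y\sim\mu_s}[g(y_s)h(y)].$$

Then

a) $\mathbb E|A|\le2^{1-t}$;

b) $\operatorname{Prob}\{A>2000q/\ell\}\le m^{-q/2}$ for every integer $q\ge1$;

c) $\mathbb E\,e^{\theta A}\le1+m2^{-t/2}$, where $\theta=(\ell\ln m)/16000$.

**Proof:** a) The unselected variables are fair bits, so

$$A(s)=\sum_I\mathbb E_\mu[g\chi_I]\;\hat h(s_I).$$

We have $|\mathbb E_\mu[g\chi_I]|\le2^{|I|-t}$. This follows from Lemma IV.1(a) if $|I|\le t$, and is trivial otherwise. By (2),

$$\mathbb E|A|\le\sum_I2^{|I|-t}m^{-|I|/2}=2^{-t}(1+2m^{-1/2})^\ell\le2^{1-t}.$$

b) It suffices to prove this for $m=m'$. Suppose that the event $\mathcal E=\{A>2000q/\ell\}$ has probability greater than $m^{-q/2}$. Choose a maximal set $J$ for which some value $s^*$ satisfies

$$\operatorname{Prob}\{s_J=s^*\mid\mathcal E\}\ge m^{-|J|/2}.$$

The empty set qualifies, so $J$ exists. The left side is at most $m^{q/2-|J|}$, so $|J|\le q$.

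Let $\rho$ be the distribution of $s$ conditioned on $\mathcal E$ and on $s_J=s^*$. If $I$ is nonempty and disjoint from $J$, then by maximality $s_I$ takes each value with $\rho$-probability less than $m^{-|I|/2}$.

For $\zeta\in\{0,1\}^J$, let $h_\zeta$ be $h$ with the variables of $s^*$ set to $\zeta$. For $s$ in the support of $\rho$,

$$A(s)=\sum_{I\cap J=\emptyset}\mathbb E_{z\sim\mu}\big[g(z)\,\chi_I(z)\,\widehat{h_{z_J}}(s_I)\big].$$

In the term $I=\emptyset$, the list $g$ is multiplied by a $[-1,1]$-valued function of $z_J$. By Lemma IV.1(b) and (1), this term is at most $(1+1600q)/\ell$.

For the other terms, fix $z$ and apply (2) to $h_{z_J}$ with $s\sim\rho$. Their total expectation is at most

$$\sum_{I\ne\emptyset}m^{-|I|/4}\le(1+\ell^{-2})^\ell-1\le2/\ell.$$

Thus $\mathbb E_\rho A\le(1600q+3)/\ell$. This is impossible, since $\rho$ is supported on $\mathcal E$.

c) Let $A^+=\max(A,0)$ and $X=\ell A^+/2000$, so that $e^{2\theta A^+}=m^{X/4}$. By (b),

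$$\mathbb E\,e^{2\theta A^+}\le m^{1/4}+\sum_{q\ge1}m^{(q+1)/4}m^{-q/2}\le2m^{1/4}.$$

Since $|A|\le1$, part (a) gives $\mathbb EA^2\le2^{1-t}$. From $e^{\theta A}\le1+\theta A^+e^{\theta A^+}$ and the Cauchy–Schwarz inequality,

$$\mathbb E\,e^{\theta A}\le1+2\theta m^{1/8}2^{-t/2}\le1+m2^{-t/2}.$$

The last step uses $\ell\le m^{1/8}$. ■

### 2. A random tree

The lists in Section V were short. To obtain a tight bound in bits, we now place many selectors one after another at every address.

**Lemma VI.1:** Let $m$ be an integer with $\ell^8\le m\le\lceil\sqrt n\rceil$. There is a set $\Omega\subseteq X_n$, with $|\Omega|\le n^k2^{2m\ell}$, such that the following holds. If the members of $H$ have $K$ distinct restrictions to $\Omega$, then

$$\gamma_k(H)\le\frac{2^{20}(\ln K+2)}{B(n,k)\ln m}.$$

**Proof:** Use $n'=\lfloor n/(2k)\rfloor$ data variables. Among them form $G=\lfloor n'/(2m\ell)\rfloor$ disjoint *zones*, each consisting of $\ell$ groups of $2m$ variables. By (1), $G\ge1$. Let $\Omega$ consist of the instances whose address variables form an address and whose data variables are zero outside some one zone. Then $|\Omega|\le NG\,2^{2m\ell}\le n^k2^{2m\ell}$.

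*The tree.* A *cell* is a triple $(a,j,i)$, where $a$ is an address, $j$ is a zone and $1\le i\le m$. There are $R=NGm\le n^k$ cells. Go through them in lexicographic order. For the cell $(a,j,i)$, choose a selector in zone $j$ uniformly from the variables not selected by the cells $(a,j,i')$ with $i'<i$. Each group has exactly $2m-i+1\ge m$ such variables.

The list $L_a$ goes through the cells of $a$ in order and tests each cell's selected variables as $g$ does, stopping at the first 1. It tests no variable twice. Let $Q$ be the resulting address tree.

*The distribution.* To draw from $D$, choose a uniform cell $(a,j,i)$, with selector $s$, and set the address variables to $a$. Set to zero all data variables outside zone $j$, and all variables selected by the cells $(a,j,i')$ with $i'<i$. Draw the remaining variables of the zone from $\mu_s$.

The instance lies in $\Omega$. All variables of the earlier cells of $a$ are zero, and $y_s\ne0$. Hence $Q$ returns $g(y_s)$, whatever selectors are chosen later.

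*The advantage.* Fix $h\in H$, and let $A_c$ be its advantage conditioned on the cell $c$. Then $\operatorname{adv}_D(h,Q)=R^{-1}\sum_cA_c$. Given the earlier selectors, $A_c$ is the variable $A$ of Lemma VI.0 for a fixed restriction of $h$. Applying part (c) of that lemma to one cell after another,

$$\mathbb E\exp\Big(\theta\sum_cA_c\Big)\le(1+m2^{-t/2})^R\le e,$$

because $Rm2^{-t/2}\le n^{k+1}n^{-3k}\le1$.

By Markov's inequality, $\theta\sum_cA_c\ge\ln K+2$ has probability at most $1/(eK)$. This event depends on $h$ only through its restriction to $\Omega$. By a union bound, some choice of selectors gives

$$\operatorname{adv}_D(h,Q)\le\frac{\ln K+2}{\theta R}=\frac{16000(\ln K+2)}{R\ell\ln m}\qquad\text{for all }h\in H.$$

It remains to estimate $R\ell$. We have $Gm\ell\ge n'/4\ge n/(16k)$. Lemma II.4 gives $N\ge B(n,k-1)/2$. Also $B(n,k)\le(2n/k)B(n,k-1)$, since $\binom nk\le\frac nk\binom n{k-1}$. Together these give $R\ell\ge B(n,k)/64$, and $64\cdot16000<2^{20}$. ■

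### 3. Pruning to a given length

**Lemma VI.2:** For every $Q\in T_n^k$, every $D$ and every integer $L\ge n$, some pruning of $Q$ has at most $3L$ leaves and advantage at least $\frac12\min\{1,L/B(n,k)\}$.

**Proof:** Divide the leaves, from left to right, into at most $\lceil B(n,k)/L\rceil$ runs of at most $L$ consecutive leaves. Keep the run of largest probability. Replace each maximal subtree that contains no leaf of this run by a leaf with its more probable label.

The replaced subtrees hang from the paths to the first and last leaves of the run, so there are at most $2n$ of them. Each contributes a nonnegative amount to the advantage. The run contributes at least $1/\lceil B(n,k)/L\rceil$. ■

**Theorem VI.3:** Let $n$ be sufficiently large and $1\le k\le n^{1/100}$. All implied constants below are absolute.

a) If $|H|\le2^b$ and $b\ge1$, then

$$\gamma_k(H)\le\frac{2^{23}\,b}{B(n,k)\log n}.$$

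b) If $b\ge6n\log(n+3)$, then

$$\max_{|H|\le2^b}\gamma_k(H)=\Theta\Big(\min\Big\{1,\frac{b}{B(n,k)\log n}\Big\}\Big),$$

and this order is attained by pruning the given tree.

c) If $H$ has VC dimension $d\ge1$, then $\gamma_k(H)=O\big(d\,(k\log n)^{45}/B(n,k)\big)$.

**Proof:** a) Apply Lemma VI.1 with $m=\lceil\sqrt n\rceil$, which is at least $\ell^8$ by (1). Use $\ln K+2\le4b\ln2$ and $\ln m\ge\frac12\ln n$.

b) The upper bound follows from (a). For the lower bound, let $L=\lfloor b/(6\log(n+3))\rfloor\ge n$, and let $H$ consist of the trees with at most $3L$ leaves. Then $|H|\le2^b$ by Lemma II.2, and Lemma VI.2 applies.

c) Apply Lemma VI.1 with $m=\ell^8$. A space of VC dimension $d$ has at most $(|\Omega|+1)^d$ restrictions to $\Omega$ [Sauer, 1972]. Thus $\ln K=O(d\ell^9)$, and (1) gives the result. ■

Two familiar spaces illustrate the theorem. Fix $1\le r<k$. An $r$-decision list tests conjunctions of at most $r$ literals in sequence. These lists represent $2^{O(n^r\log n)}$ functions [Rivest, 1987], including all trees of rank $r$ [Blum, 1992]. By giving the tests geometrically decreasing weights, each such list can be written as the sign of a polynomial of degree at most $r$. These signs have VC dimension at most $B(n,r)$. Table 1 follows.

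**Table 1: Guaranteed advantage against trees of rank $k$, for fixed $1\le r<k$**

| Replacement allowed | Guaranteed advantage |
|---|---|
| Prunings of rank at most $r$ | exactly $p(n,k,r)\sim\frac{(k-1)!}{(r-1)!}\,n^{r-k}$ |
| All trees of rank at most $r$ | $(1+o(1))\,p(n,k,r)$ |
| $r$-decision lists | $\Theta(n^{r-k})$ |
| Signs of polynomials of degree at most $r$ | $n^{r-k}$, up to a power of $\log n$ |

## VII. Voting and learning with pruning

A *vote* is a probability distribution on trees $T$. Its *margin* for $Q$ is $\min_x\mathbb E[T(x)Q(x)]$. If the margin is positive, the weighted majority of the trees computes $Q$ exactly.

**Corollary VII.0:** Every $Q\in T_n^k$ is computed with margin at least $p(n,k,r)$ by a vote of its own prunings of rank at most $r$, where $1\le r\le k$. Under the assumptions of Theorem V.2, no vote of trees of rank at most $r$ computes $Q^*$ with margin above $(1+n^{-1/2})\,p(n,k,r)$.

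**Proof:** The first statement is Lemma III.1. For the second, average the margin condition over $D^*$. Some tree in the vote then has advantage at least the margin, and Theorem V.2 applies. ■

We now return to Kim's learning method, which builds a consistent tree and then prunes it. The procedure Findmin of Ehrenfeucht and Haussler [1989] returns a tree of minimum rank consistent with a sample.

**Corollary VII.1:** Let $1\le r\le k$, $p=p(n,k,r)$ and $0<\varepsilon,\delta<1$. Suppose that the target has rank at most $k$, and that we draw at least

$$\frac{2}{\varepsilon p}\Big(2B(n,k)\ln(n+3)+\ln\frac1\delta\Big)$$

independent examples from an arbitrary distribution. With probability at least $1-\delta$ over the sample, Findmin followed by R-Prune gives a tree of rank at most $r$ whose expected error is at most $\frac12-\frac12(1-\varepsilon)p$.

Under the assumptions of Theorem V.2, no learner with output in $T_n^r$ can guarantee error below $\frac12-\frac12(1+n^{-1/2})p$, whatever its sample size or running time.

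**Proof:** In a space of $K$ hypotheses, $(\ln K+\ln(1/\delta))/\alpha$ examples ensure, with probability at least $1-\delta$, that every consistent hypothesis has error at most $\alpha$ [Blumer et al., 1987]. Lemma II.2 gives $\ln|T_n^k|\le2B(n,k)\ln(n+3)$. With that probability, the tree returned by Findmin therefore has error at most $\varepsilon p/2$. R-Prune adds at most $(1-p)/2$ in expectation.

For the second statement, take the target $Q^*$ and the distribution $D^*$. ■

The cost of lowering the rank cannot be removed by taking more examples, even under the uniform distribution. Consider the parity of all $n$ variables. Only leaves at depth $n$ contribute to the advantage, and a tree of rank $r$ has at most $2B(n-1,r-1)$ of them. Its advantage is thus at most $p(n,n,r)$. For $n=2$ and $r=1$ this forces an error of at least $1/4$. The conclusion of Theorem VI.2 in Kim [1993] therefore needs an additive approximation term when the target has rank above $r$. We have not used that theorem.

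## VIII. Summary and Conclusions

We determined the worst-case error of pruning from rank $k$ to rank $r$ under arbitrary distributions. It is attained by choosing at random between two natural pruning moves, without knowledge of the distribution. For large $n$ and $k\le n^{1/100}$, building a new tree of rank $r$ improves the guaranteed advantage by only a factor $1+o(1)$. In the same range, no other representation improves on a pruning of the same length by more than a constant factor. These statements compare worst-case guarantees, and on an individual tree a new classifier may do much better.

Two questions remain. The first concerns larger ranks. We have not optimized the exponent $1/100$, and the parity example shows that $\gamma_k(T_n^r)=p(n,k,r)$ exactly when $k=n$. We do not know whether pruning remains optimal when $k$ is a small constant fraction of $n$. The second is whether the logarithmic factors in Theorem VI.3(c) can be removed. For fixed $k$, this would make pruning optimal up to a constant factor among all spaces with the VC dimension of $T_n^r$.
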